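\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\SF}{\mathrm{SF}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\TGAN}{\textsc{Tail-GAN}}

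\title{\textbf{How Many Benchmarks Does a Scenario Generator Need?\\
A Sharp Finite Cram\'er--Wold Theorem for Tail Risk}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario generators such as {\TGAN} are trained to reproduce the risk of finitely many benchmark strategies, and are then applied to other strategies. We determine how many benchmarks this requires. Consider $d$ assets with finite variances, and benchmarks chosen with knowledge of the mean and covariance. The least number $K$ of benchmark loss distributions that determine the Expected Shortfall of every portfolio to within $\varepsilon$ standard deviations satisfies
\[
\log K\asymp d\log\Big(1+\frac{1}{\varepsilon\sqrt d}\Big).
\]
At fixed accuracy the answer is therefore $\exp(\Theta(\sqrt d))$. It is the same under stretched exponential tails, and becomes polynomial in $d$ under exponential tails. If only the tails of the benchmarks are matched, as in {\TGAN}, it rises to $\exp(\Theta(d))$. The optimal order is attained by random benchmarks, each contributing one expected loss below a random threshold. The upper bound rests on a dimension-free inequality between the error on the worst portfolio and the error on a typical one. The lower bound holds for arbitrary benchmarks whose distributions are matched exactly.
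\end{abstract}

\tableofcontents

\section{From benchmark strategies to unseen strategies}

A scenario generator is useful for risk management if it gives the right risk for the strategies that its user will eventually hold. These are rarely known at training time. \citet{cont} proposed to train on a finite list of \emph{benchmark} strategies. Their generator, {\TGAN}, learns to reproduce the Value-at-Risk (VaR) and Expected Shortfall (ES) of each benchmark. They observe that it is also accurate on strategies outside the list. For large markets they recommend eigenportfolios, whose number grows linearly with the number of assets.

The mathematical basis of this approach is the theorem of \citet{cw}: a law on $\R^d$ is determined by \emph{all} its one-dimensional projections. Training uses finitely many, and finitely many do not determine the law. The relevant question is therefore quantitative. How many benchmarks must a generator match before it is forced to be accurate on every portfolio? The answer decides whether benchmark training can scale. It also decides whether a successful validation on a list of portfolios says anything about a portfolio that is not on the list.

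\subsection{Contributions}

We answer this question up to constant factors in the exponent, uniformly in the dimension and the accuracy (Theorem \ref{thm:main}). For a fixed small accuracy, measured in units of each portfolio's standard deviation, the number of benchmarks is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Matched on each benchmark & Tails of the returns & Number of benchmarks\\
\hline
whole distribution & exponential or lighter & $d^{O(1)}$\\
whole distribution & stretched exponential, or finite variance & $\exp(\Theta(\sqrt d))$\\
whole lower $\alpha$-tail & any of the above & $\exp(\Theta(d))$\\
\hline
\end{tabular}
\end{center}
The main work is in the second row. The polynomial bound for light tails follows from classical moment arguments, and the third row from a short construction.

\paragraph{An optimal design.} Suppose that the vector of returns has second moment at most $R^2$. We show that $K$ random benchmarks control the loss distribution of every unit portfolio, in Wasserstein distance, to within $CR/\log(K/d)$ (Theorem \ref{thm:upper}). The guarantee holds simultaneously for all markets and all generators with this moment bound, and allows for training error. It uses one number per benchmark, which can be read off a pair (VaR, ES) at a \emph{random level}. In markets dominated by a few factors, it justifies a number of benchmarks linear in $d$. It also covers linear families of dynamic strategies.

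\paragraph{Scenarios that benchmarks cannot detect.} For any list of benchmarks, we construct two laws under which every benchmark has exactly the same distribution, while another portfolio has a different ES (Theorem \ref{thm:lower}). The gap matches the upper bound. Together with the third row of the table, this shows that a generator should be trained on the centre of the benchmark distributions even if only tail risk is of interest.

\subsection{Related literature}

Determination by finitely many projections goes back to \citet{renyi} and \citet{heppes}. Exact determination needs structure, such as finite support or ellipticity \citep{fmr}, or else infinitely many directions \citep{cfr}. Stability for restricted sets of directions is studied in \citep{restricted}. \citet{kk} bound the distance between planar laws that share finitely many marginals.

Two elementary arguments apply in high dimension. A net of the sphere gives $\log K=O(d\log(1/\varepsilon))$. For laws supported in a ball of radius $R$, matching all moments of order $n\approx R/\varepsilon$ gives $K\le\binom{d+n}{n}$. The second argument loses a factor $\log d$ in the exponent, and is unavailable when higher moments are infinite. We are not aware of an earlier result that identifies the dependence on the dimension.

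Recent quantitative Cram\'er--Wold theorems compare the full Wasserstein distance with its sliced or max-sliced versions \citep{bg,cfmw,nws}. They use all directions, and their H\"older exponents degenerate with the dimension. For isotropic laws, for example, the exponent of \citet{bg} is $1/(d+1)$. Theorem \ref{thm:stability} compares the worst projection with a typical projection, and its modulus does not depend on $d$. The dual problem of approximation by ridge functions has sharp rates for Sobolev classes in fixed dimension \citep{maiorov,geuchen}.

Several ideas in our proofs come from learning theory. Converting a polynomial approximation of degree $n$ into a kernel representation of norm $e^{O(n)}$ is due to \citet{sss}; see also \citet{gktt}. The Hermite and spherical expansions of the function $t^+$ appear in \citet{dfs} and \citet{bach}. Hiding a moment-matching distribution along a random direction is the device of \citet{dks}, and \citet{ys} use dimension counting against random features. Our setting requires two further steps. The upper bound must hold on all of $\R^d$ with only two moments. The lower bound must cancel entire projected laws exactly, while preserving the covariance and the tail bounds.

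\subsection{Outline}

Section \ref{sec:setup} defines benchmark complexity and states the main theorem. Section \ref{sec:upper} gives the guarantees for random benchmarks, and Section \ref{sec:lower} the matching obstructions. Proofs are in Appendix \ref{app}.

\section{Tail risk measures and benchmark complexity}\label{sec:setup}

\subsection{Tail risk measures}

Let $X\in\R^d$ be the vector of profits and losses (PnLs) of $d$ basic strategies, which may be static or dynamic. A portfolio $\theta\in\R^d$ of these has PnL $\theta\cdot X$. We write $\PP$ for the law of $X$ in the market and $\QQ$ for its law under the generator. The corresponding laws of $\theta\cdot X$ are $\PP_\theta$ and $\QQ_\theta$.

For a law $\mu$ on $\R$ with finite mean, we use the sign convention of \citet{cont}:
\[
\VaR_\beta(\mu)=\inf\{v:\mu((-\infty,v])\ge\beta\},\qquad
\ES_\alpha(\mu)=\frac1\alpha\int_0^\alpha\VaR_\beta(\mu)\,\dd\beta .
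\]
The Wasserstein distance $\cW_1(\mu,\nu)$ is the $L^1$ distance between the quantile functions. It also equals the supremum of $\int f\,\dd(\mu-\nu)$ over $1$-Lipschitz functions $f$. Hence the max-sliced distance
\[
\MW(\PP,\QQ)=\sup_{|\theta|=1}\cW_1(\PP_\theta,\QQ_\theta)
\]
controls the ES of all portfolios at all levels:
\begin{equation}\label{eq:ESW}
|\ES_\alpha(\PP_\theta)-\ES_\alpha(\QQ_\theta)|\le \alpha^{-1}|\theta|\,\MW(\PP,\QQ).
\end{equation}
We will also use the expected loss below a threshold $v$,
\[
\SF_\PP(\theta,v)=\E_\PP(v-\theta\cdot X)^+ .
\]
Integrating the quantile function gives
\begin{equation}\label{eq:SF}
\SF_\PP(\theta,v)=\beta\big(\VaR_\beta(\PP_\theta)-\ES_\beta(\PP_\theta)\big)
\quad\text{when } v=\VaR_\beta(\PP_\theta).
\end{equation}

\subsection{Benchmark complexity}

Let $\cM_d$ be the set of laws on $\R^d$ with mean zero and identity covariance. For $0<a\le1$, let
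\[
\cM_d(a,B)=\Big\{\PP\in\cM_d:\ \sup_{|\theta|=1}\E_\PP\exp(|\theta\cdot X|^a)\le B\Big\}.
\]
Any market with a nondegenerate covariance is brought into $\cM_d$ by an affine change of coordinates. Unit vectors then correspond to portfolios with unit standard deviation. Benchmarks fixed in these coordinates may depend in any way on the original mean and covariance, so eigenportfolios are included.

\begin{definition}
Fix a level $\alpha$ and a class $\cM\subset\cM_d$. Let $K^{\rm law}(\varepsilon,\cM)$ be the least $K$ for which there are $\theta_1,\dots,\theta_K\in\R^d$ such that, for all $\PP,\QQ\in\cM$,
\[
\PP_{\theta_k}=\QQ_{\theta_k}\ \ (k=1,\dots,K)
\quad\Longrightarrow\quad
\sup_{|\theta|=1}|\ES_\alpha(\PP_\theta)-\ES_\alpha(\QQ_\theta)|\le\varepsilon .
\]
Define $K^{\rm tail}(\varepsilon,\cM)$ in the same way, with the weaker hypothesis that $\VaR_\beta(\PP_{\theta_k})=\VaR_\beta(\QQ_{\theta_k})$ for all $k$ and all $\beta\in(0,\alpha]$.
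\end{definition}

A generator that satisfies the second hypothesis reproduces the VaR and ES of every benchmark at every level up to $\alpha$. It thus meets the target of {\TGAN} exactly.

The answer is expressed through the function
\[
H_d(x)=d\log(1+x/d),\qquad x\ge0 .
\]
It is increasing in $d$, and increasing and concave in $x$. It satisfies $\log(1+x)\le H_d(x)\le x$, and $H_d(x)\ge x\log2$ for $x\le d$.

\begin{theorem}[Benchmark complexity]\label{thm:main}
Fix $\alpha\in(0,1/4)$ and $a\in(0,1)$. There are positive constants $c,C,\varepsilon_0,B_0$, depending only on $\alpha$ and $a$, such that the following holds for all $d\ge12$ and $0<\varepsilon\le\varepsilon_0$.
\begin{enumerate}
\item[(1)] If $\cM_d(a,B_0)\subset\cM\subset\cM_d$, then
\[
c\,H_d(\sqrt d/\varepsilon)\ \le\ \log K^{\rm law}(\varepsilon,\cM)\ \le\ C\,H_d(\sqrt d/\varepsilon).
\]
In particular, $\log K^{\rm law}\asymp\sqrt d/\varepsilon$ when $\varepsilon\ge d^{-1/2}$.
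\item[(2)] For every $B<\infty$ there is $m=m(\alpha,\varepsilon,B)$, independent of $d$, with $K^{\rm law}(\varepsilon,\cM_d(1,B))\le d^{m}$.
\item[(3)] If $\cM_d(1,B_0)\subset\cM\subset\cM_d$, then
\[
\tfrac12e^{cd}\ \le\ K^{\rm tail}(\varepsilon,\cM)\ \le\ \Big(1+\frac4{\alpha\varepsilon}\Big)^d .
\]
\end{enumerate}
\end{theorem}

Parts (1) and (2) show a transition at exponential tails. Tails of order $\exp(-|t|^{0.99})$ already require as many benchmarks, up to a constant in the exponent, as tails with no moment beyond the second. The proof is given in Appendix \ref{proof:main}, using the results of the next two sections.

\section{Learning tail risk from random benchmarks}\label{sec:upper}

In this section the laws need not be centred or isotropic, and $C$ denotes absolute constants. For $R>0$ and a Borel set $S\subset\R^d$ of possible PnL vectors, let $\mathcal P(S,R)$ be the set of laws on $S$ with $\E|X|^2\le R^2$.

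\subsection{From a typical portfolio to the worst portfolio}

Let $g\sim N(0,I_d)$ and $z\sim N(0,1)$ be independent. The error of the generator on a typical portfolio, at a typical threshold, is
\[
\Delta(\PP,\QQ)=\E\,\big|\SF_\PP(g,Rz)-\SF_\QQ(g,Rz)\big| .
\]

\begin{theorem}[Dimension-free stability]\label{thm:stability}
For all $d\ge1$, all $\PP,\QQ\in\mathcal P(\R^d,R)$ and all integers $n\ge1$,
\begin{equation}\label{eq:stab}
\MW(\PP,\QQ)\le CR\Big(\frac1n+e^{CH_d(n)}\Big(\frac{\Delta(\PP,\QQ)}{R}\Big)^{1/3}\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:stablog}
\MW(\PP,\QQ)\le\frac{CR}{\log\big(e+R/\Delta(\PP,\QQ)\big)} .
\end{equation}
\end{theorem}

Since $\Delta\le\E\,\cW_1(\PP_g,\QQ_g)$, inequality \eqref{eq:stablog} bounds the max-sliced distance by the Gaussian sliced distance, uniformly in the dimension. The proof (Appendix \ref{proof:stability}) approximates a Lipschitz function of $\theta\cdot x$, on all of $\R^d$, by a signed average of the payoffs $(Rz-g\cdot x)^+$.

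\subsection{Design of the benchmarks}

Draw $K$ independent copies $(g_k,z_k)$ of $(g,z)$. Benchmark $k$ is the portfolio $g_k$ with threshold $Rz_k$. The training error is
\[
\tau(\PP,\QQ)=\frac1K\sum_{k=1}^K\big|\SF_\PP(g_k,Rz_k)-\SF_\QQ(g_k,Rz_k)\big| .
\]
The size of $S$ enters through the Gaussian width
\[
\mathfrak w=\E\sup_{x\in S}\frac{|Rz-g\cdot x|}{\sqrt{R^2+|x|^2}}\ \le\ \sqrt{d+1}.
\]

\begin{theorem}[Generalization to all portfolios]\label{thm:upper}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over the benchmarks, all $\PP,\QQ\in\mathcal P(S,R)$ satisfy
\begin{equation}\label{eq:typical}
\frac{\Delta(\PP,\QQ)}R\le\eta:=\frac{\tau(\PP,\QQ)}R+\frac{12\,\mathfrak w}{\delta\sqrt K}.
\end{equation}
On this event, \eqref{eq:stab} holds with $\eta$ in place of $\Delta/R$, and
\[
\MW(\PP,\QQ)\le\frac{CR}{\log(e+1/\eta)} .
\]
\end{theorem}

The proof is in Appendix \ref{proof:upper}. The generator may depend on the benchmarks in any way, and its architecture plays no role. By \eqref{eq:typical}, $O(d)$ benchmarks control the \emph{typical} unseen portfolio to any fixed accuracy. This is the kind of error that is measured by testing on fresh random portfolios. The \emph{worst} portfolio is controlled only at a logarithmic rate.

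\begin{remark}[Random levels]
Suppose that $\PP_{g_k}$ has a positive density. Then $Rz_k=\VaR_{\beta_k}(\PP_{g_k})$ for a unique level $\beta_k\in(0,1)$. By \eqref{eq:SF}, a generator that reproduces the pair $(\VaR_{\beta_k},\ES_{\beta_k})$ of each benchmark has $\tau=0$. This design uses as many statistics per benchmark as {\TGAN}. The difference is that the levels vary between benchmarks and are not confined to the tail.
\end{remark}

\begin{example}[Factor markets]
Let the centred market and the generator have covariance $\Sigma$, with largest eigenvalue $\lambda_1$ and effective rank $r=\operatorname{tr}\Sigma/\lambda_1$. Take $R^2=r\lambda_1$, $\delta=1/2$ and $\varepsilon\le1$. Matching $K=\lceil d\exp(C\sqrt r/\varepsilon)\rceil$ benchmarks gives $\MW\le\varepsilon\sqrt{\lambda_1}$. A linear number of benchmarks therefore suffices when $r$ is bounded and errors are measured against the volatility of the leading factor.
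\end{example}

\begin{example}[Dynamic strategies]
Let $y_1,\dots,y_T\in\R^M$ be the price increments of $M$ assets. Consider all positions of the form $b_t+\sum_{s<t}A_{ts}y_s$, which include linear trend-following and mean-reversion rules. Their PnLs are the linear functions of $x=(y,(y_t\otimes y_s)_{s<t})$, so $d$ is of order $(MT)^2$. The width is nevertheless at most $C\sqrt{MT}$.

To see this, note that the quadratic part of $g\cdot x$ is $y^\top Ay$, where $A$ is Gaussian on the strictly lower block triangle and $\E\|A\|\le2\sqrt{MT}$. Split $y=y'+y''$, where $y''$ is the block of largest norm, and put $q^2=\sum_{s<t}|y_s|^2|y_t|^2\le|x|^2$. Then $|y'||y''|\le q$ and $|y'|^2\le\sqrt2\,q$, so $|y^\top Ay|\le4\|A\|\,|x|$. Thus $MT\exp(O(R/\varepsilon))$ benchmarks give $\MW\le\varepsilon$, for $\varepsilon\le R$.
\end{example}

\section{Scenarios that benchmarks cannot detect}\label{sec:lower}

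\subsection{Matching whole distributions}

The rate of Theorem \ref{thm:upper} cannot be improved by choosing the benchmarks carefully, or by matching their whole distributions.

\begin{theorem}[Undetectable errors]\label{thm:lower}
Let $d\ge12$, and let $\theta_1,\dots,\theta_K\in\R^d$ be arbitrary.
\begin{enumerate}
\item[(1)] If $2\le K\le e^d$, there are laws $\PP,\QQ$ on the unit sphere with $\PP_{\theta_k}=\QQ_{\theta_k}$ for all $k$ and
\[
\MW(\PP,\QQ)\ge \frac{c}{\log K},
\]
where $c>0$ is an absolute constant.
\item[(2)] Fix $\alpha\in(0,1/4)$ and $a\in(0,1)$. There are positive constants $c_1,m_0,B_0$, depending only on $\alpha$ and $a$, with the following property. If $m\ge\max(m_0,\sqrt d)$ is an integer and $K\le\exp(H_d(m)/20)$, there are $\PP,\QQ\in\cM_d(a,B_0)$ and a unit vector $u$ such that $\PP_{\theta_k}=\QQ_{\theta_k}$ for all $k$ and
\[
\ES_\alpha(\QQ_u)\ge\ES_\alpha(\PP_u)+c_1\frac{\sqrt d}{m}.
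\]
The two laws also share all moments of order at most $m$.
\end{enumerate}
\end{theorem}

In part (2), the generator understates the loss of portfolio $u$. Part (1) and Theorem \ref{thm:upper} show that the best worst-case error on $\mathcal P(\R^d,1)$ is of order $1/\log K$ throughout the range $d^2\le K\le e^d$. Taking $K=d^2$ in part (1) and in \eqref{eq:typical} shows that the logarithmic modulus in \eqref{eq:stablog} is optimal.

The proof (Appendix \ref{proof:lower}) places a high-frequency perturbation along a random direction. It then removes, one harmonic degree at a time, the small part that the benchmarks can see.

\subsection{Matching tails only}

\begin{proposition}[Errors hidden in the centre]\label{prop:tail}
For $\alpha\in(0,1/4)$ there is $c>0$ with the following property. Let $\kappa\ge1$ and $K<\frac12\exp(cd/\kappa^2)$. For any $\theta_1,\dots,\theta_K$, there are $\PP,\QQ\in\cM_d$ and a unit vector $u$ such that every benchmark has the same $\VaR_\beta$ under both laws for all $\beta\le\alpha$, while
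\[
\ES_\alpha(\PP_u)=-\frac1{\sqrt{2\alpha}},\qquad \ES_\alpha(\QQ_u)=-\frac1{\kappa\sqrt{2\alpha}} .
\]
Both laws lie in $\cM_d(1,B)$ for some $B$ depending only on $\alpha$ and $\kappa$.
\end{proposition}

A perfect fit to $K$ benchmark tails is thus compatible with understating ES by a factor of order $\sqrt{d/\log K}$. An extreme loss on $u$ is an ordinary outcome for every benchmark that is nearly orthogonal to $u$. The proof is in Appendix \ref{proof:tail}.

\begin{remark}[Nonlinear dynamic benchmarks]
Suppose that prices are constant until the last trading period. The PnL of any adapted strategy is then that of a static portfolio of the $M$ assets. Both lower bounds therefore hold, with $d=M$, against arbitrary dynamic benchmarks.
\end{remark}

\section{Conclusion}

With heavy-tailed returns, $\exp(\Theta(\sqrt d))$ benchmarks are necessary and sufficient to guarantee the tail risk of every portfolio relative to its own volatility. Random portfolios with random thresholds attain this order, while tail matching needs $\exp(\Theta(d))$. A linear number of benchmarks gives two weaker guarantees: accuracy on typical portfolios, and accuracy relative to the leading factor when the effective rank is bounded.

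These are worst-case statements about population quantities. The cost of estimating the benchmark statistics from data enters through the training error, which Theorem \ref{thm:upper} requires to be exponentially small in $R/\varepsilon$. The lower bounds concern benchmarks that depend on the market only through its mean and covariance. We leave open how many are needed when they may be tailored to the whole law of the market.

\appendix
\section{Technical proofs}\label{app}

The facts about spherical harmonics that we use are in \citet[Chapter 2]{ah}. We write $\sigma$ for the uniform probability measure on the relevant unit sphere.

\subsection{Proof of Theorem \ref{thm:stability}}\label{proof:stability}

By scaling, assume $R=1$. Put $N=d+1$, $\tilde x=(x,1)$ and $G=(-g,z)$. Then $G$ is standard Gaussian in $\R^N$ and $G\cdot\tilde x=z-g\cdot x$. Define
\begin{equation}\label{eq:D}
D(G)=\int(G\cdot\tilde x)^+\,\dd(\PP-\QQ)(x),
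\end{equation}
so that $\Delta=\|D\|_1$. Norms of functions of $G$ are taken under its law. Fix a unit vector $\theta\in\R^d$ and a $1$-Lipschitz function $f$ with $f(0)=0$.

\medskip\noindent\underline{Step 1. Polynomial approximation on the whole space.}
On $[-1,1]^2$, set $F(t,b)=|b|f(t/b)$ for $b\ne0$, and $F(t,0)=0$. Then $|F|\le1$ and $F(-t,-b)=F(t,b)$. We claim that, for $b\neq0$,
\begin{equation}\label{eq:mod}
|F(t,b)-F(t',b')|\le\frac{2}{|b|}\big(|t-t'|+|b-b'|\big).
\end{equation}
If $bb'\le0$, the right side is at least $2$. If $bb'>0$, then $|F(t,b)-F(t',b)|\le|t-t'|$ and
\[
|F(t',b)-F(t',b')|\le|b-b'|\,|f(t'/b)|+|b'|\,|f(t'/b)-f(t'/b')|\le\frac{2|b-b'|}{|b|}.
\]
This proves the claim.

Let $J$ be the Jackson kernel \citep[Chapter 7]{dl}. It is a nonnegative even trigonometric polynomial of degree at most $2n$, with $\int_{-\pi}^{\pi}J=1$ and $\int_{-\pi}^{\pi}|s|J(s)\,\dd s\le C/n$. The formula
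\[
p(\cos s_1,\cos s_2)=\iint F\big(\cos(s_1+r_1),\cos(s_2+r_2)\big)J(r_1)J(r_2)\,\dd r_1\dd r_2
\]
defines a polynomial $p(t,b)=\sum p_{ij}t^ib^j$ of degree at most $2n$ in each variable. It satisfies $p(-t,-b)=p(t,b)$ and $|p|\le1$ on the square. By \eqref{eq:mod}, $|F-p|\le C/(n|b|)$.

The Chebyshev coefficients of $p$ are bounded by $4$. The absolute values of the coefficients of the $i$th Chebyshev polynomial sum to at most $3^i$. Hence $\sum|p_{ij}|\le e^{Cn}$.

For $u=(u',u_N)\in S^{N-1}$, put $q(u)=p(\theta\cdot u',u_N)$. Since $f(\theta\cdot x)=|\tilde x|F(\theta\cdot x/|\tilde x|,1/|\tilde x|)$, we obtain
\begin{equation}\label{eq:approx}
\big|f(\theta\cdot x)-|\tilde x|\,q(\tilde x/|\tilde x|)\big|\le\frac{C(1+|x|^2)}n\qquad\text{for all }x\in\R^d .
\end{equation}

\medskip\noindent\underline{Step 2. Representation by threshold payoffs.}
We construct a function $w$ such that
\begin{equation}\label{eq:rep}
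\E\big[w(G)(G\cdot u)^+\big]=q(u)\quad(u\in S^{N-1}),\qquad\|w\|_2\le e^{CH_d(n)} .
\end{equation}
Let $\He_l$ be the monic Hermite polynomials, let $Z=G\cdot u$, and set $c_l=\E[\He_l(Z)Z^+]$. We have $c_0=(2\pi)^{-1/2}$. For even $l\ge2$, two integrations by parts give
\[
|c_l|=(2\pi)^{-1/2}|\He_{l-2}(0)|=(2\pi)^{-1/2}(l-3)!!,
\]
where $(-1)!!=1$. In particular, $\sqrt{l!}\le C(1+l)^{3/2}|c_l|$ for all even $l$.

\emph{Case $n\le d$.} The variables $A=G\cdot(\theta,0)$ and $G_N$ are independent standard Gaussians. Put $t=\theta\cdot u'$ and $b=u_N$. Then
\[
\E\big[e^{r_1A+r_2G_N-(r_1^2+r_2^2)/2}\,\big|\,Z\big]=e^{(r_1t+r_2b)Z-(r_1t+r_2b)^2/2}.
\]
Comparing coefficients gives $\E[\He_i(A)\He_j(G_N)\mid Z]=t^ib^j\He_{i+j}(Z)$. Only even $i+j$ occur in $p$, so we may take
\[
w(G)=\sum_{i,j}\frac{p_{ij}}{c_{i+j}}\He_i(A)\He_j(G_N).
\]
This function satisfies the identity in \eqref{eq:rep}. Since $\|\He_i(A)\He_j(G_N)\|_2=\sqrt{i!j!}\le\sqrt{(i+j)!}$, we have $\|w\|_2\le e^{Cn}$. The bound in \eqref{eq:rep} follows because $n\log2\le H_d(n)$.

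\emph{Case $n>d$.} Expand $q=\sum Y_l$ in spherical harmonics on $S^{N-1}$. The sum is over even $l\le4n$, and $\sum\|Y_l\|_{L^2(\sigma)}^2\le1$. By the Funk--Hecke formula, there are constants $\lambda_l$ such that
\[
\int Y(\omega)(\omega\cdot u)^+\,\dd\sigma(\omega)=\lambda_lY(u)
\]
for every harmonic $Y$ of degree $l$.

To compute $\lambda_l$, take $Y(y)=(y_1+\mathrm iy_2)^l$. Expanding $\E[e^{r(G_1+\mathrm iG_2)}\mid Z]$ in $r$ gives $\E[Y(G)\mid Z]=Y(u)\He_l(Z)$. Hence $\E[Y(G)Z^+]=c_lY(u)$, and polar coordinates give $\lambda_l=c_l/\E|G|^{l+1}$. The function
\[
w(G)=\sum_l\frac{Y_l(G/|G|)}{\lambda_l\,\E|G|}
\]
therefore satisfies the identity in \eqref{eq:rep}, and $\|w\|_2\le\max_l(|\lambda_l|\,\E|G|)^{-1}$. The term $l=0$ equals $\sqrt{2\pi}$. For even $l\ge2$, the relation $\E|G|^{k+2}=(N+k)\E|G|^k$ yields
\[
\frac1{|\lambda_l|\,\E|G|}=\sqrt{2\pi}\,(l-1)\prod_{j=1}^{l/2}\Big(1+\frac N{2j-1}\Big)
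\le Cn\binom{2n+N}{N}\le Cn\Big(e\Big(1+\frac{2n}N\Big)\Big)^N .
\]
For $n>d$, the last expression is at most $e^{CH_d(n)}$. This proves \eqref{eq:rep}.

\medskip\noindent\underline{Step 3. Conclusion.}
By homogeneity, \eqref{eq:rep} gives $|\tilde x|\,q(\tilde x/|\tilde x|)=\E[w(G)(G\cdot\tilde x)^+]$. Integrating \eqref{eq:approx} and applying Fubini's theorem,
\[
\Big|\int f(\theta\cdot x)\,\dd(\PP-\QQ)\Big|\le\frac Cn+\big|\E[w(G)D(G)]\big|\le\frac Cn+e^{CH_d(n)}\|D\|_2 .
\]
Minkowski's inequality gives $\|D\|_4\le C$. H\"older's inequality then gives $\|D\|_2\le\|D\|_1^{1/3}\|D\|_4^{2/3}\le C\Delta^{1/3}$. Taking the supremum over $f$ and $\theta$ proves \eqref{eq:stab}.

If $\Delta=0$, let $n\to\infty$. If $\Delta$ is small and positive, take $n=\lfloor\log(1/\Delta)/(6C)\rfloor$, with $C$ as in \eqref{eq:stab}, and use $H_d(n)\le n$. Otherwise use the trivial bound $\MW\le2$. This proves \eqref{eq:stablog}.\qed

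\subsection{Proof of Theorem \ref{thm:upper}}\label{proof:upper}

Assume again that $R=1$. Put $G_k=(-g_k,z_k)$ and $U=\{\tilde x/|\tilde x|:x\in S\}$. Let $\epsilon_k$ be independent random signs.

We use the contraction principle \citep[Theorem 4.12 and its proof]{lt}. For a $1$-Lipschitz function $\phi$ with $\phi(0)=0$ and any bounded subset of $\R^K$,
\[
\E\sup_t\sum_k\epsilon_k\phi(t_k)\le\E\sup_t\sum_k\epsilon_kt_k,\qquad
\E\sup_t\Big|\sum_k\epsilon_k\phi(t_k)\Big|\le2\,\E\sup_t\Big|\sum_k\epsilon_kt_k\Big| .
\]
The functions $D$ in \eqref{eq:D} vanish at the origin and are uniformly Lipschitz, so suprema over them reduce to countable suprema. Symmetrization and the first inequality give
\[
\E\sup_{\PP,\QQ}(\Delta-\tau)\le\frac2K\,\E\sup_D\sum_k\epsilon_k|D(G_k)|\le\frac2K\,\E\sup_D\sum_k\epsilon_kD(G_k).
\]
Each $D$ is an integral of the functions $G\mapsto(G\cdot u)^+$, $u\in U$, against a signed measure. Its total variation is at most $\int|\tilde x|\,\dd(\PP+\QQ)\le2\sqrt2$. By the second inequality, the right side above is at most
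\[
\frac{4\sqrt2}K\,\E\sup_{u\in U}\Big|\sum_k\epsilon_k(G_k\cdot u)^+\Big|
\le\frac{8\sqrt2}K\,\E\sup_{u\in U}\Big|\sum_k\epsilon_kG_k\cdot u\Big|=\frac{8\sqrt2\,\mathfrak w}{\sqrt K}.
\]
The supremum of $\Delta-\tau$ is nonnegative, since $\PP=\QQ$ is allowed. Markov's inequality gives \eqref{eq:typical}. The remaining statements follow from Theorem \ref{thm:stability}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

We may assume that the $\theta_k$ are unit vectors. Here $C$ may depend on $a$, but not on $d$, $m$ or $K$. Both parts follow from one construction.

\begin{lemma}\label{lem:hidden}
Fix $a\in(0,1)$. There is $m_0$ such that, for $d\ge12$, integers $m\ge m_0$ and $K\le\exp(H_d(m)/20)$, there exist a unit vector $u$ and a signed measure $\Lambda$ on $S^{d-1}$ with the following properties.
\begin{enumerate}
\item[(i)] $\Lambda$ is invariant under $\omega\mapsto-\omega$, has total variation at most $C$, and annihilates all polynomials of degree at most $m$.
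\item[(ii)] The image of $\Lambda$ under $\omega\mapsto\theta_k\cdot\omega$ is zero for every $k$.
\item[(iii)] $\int|u\cdot\omega|\,\dd\Lambda\ge1/(4\pi m)$.
\item[(iv)] If $m\ge\sqrt d$, then $\int\exp(|\sqrt d\,\theta\cdot\omega|^a)\,\dd|\Lambda|\le C$ for every unit vector $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
\underline{Step 1. A perturbation on the line.}
Fix $a'\in(a,1)$. By the construction of \citet{ingham}, there is an even probability density on $[-1/2,1/2]$ whose Fourier transform is $O(\exp(-|s|^{a'}))$. Convolve it with the indicator of $[-3/2,3/2]$. The result is an even continuous function $\chi$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Moreover,
\[
\chi(\xi)=\int e^{\mathrm i\xi s}\psi(s)\,\dd s,
\]
where $\psi$ is real and even and $|\psi(s)|\le C\exp(-|s|^{a'})$.

Let $\nu$ be the image of $\psi(s)\,\dd s-\delta_0$ under $s\mapsto\frac12\sin(s/m)$. It is an even signed measure on $[-1/2,1/2]$. Since $\chi(j/m)=1$ for $|j|\le m$, it annihilates polynomials of degree at most $m$. Since $m|\sin(s/m)|\le|s|$,
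\begin{equation}\label{eq:nutail}
\int\exp((m|t|)^a)\,\dd|\nu|(t)\le C .
\end{equation}
The expansion $|\sin y|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2ky}{4k^2-1}$ gives
\begin{equation}\label{eq:nugap}
\int|t|\,\dd\nu=\frac2\pi\sum_{k\ge1}\frac{1-\chi(2k/m)}{4k^2-1}\ge\frac2\pi\sum_{k\ge m}\frac1{4k^2-1}\ge\frac1{2\pi m}.
\end{equation}

\medskip\noindent\underline{Step 2. Its harmonic coefficients are small.}
Let $L_l$ be the Gegenbauer polynomial of degree $l$ for $S^{d-1}$, normalized by $L_l(1)=1$. Put $\varphi_l=\int L_l\,\dd\nu$. Then $\varphi_l=0$ if $l\le m$ or $l$ is odd. We claim that
\begin{equation}\label{eq:phi}
\sum_l\varphi_l^2\le Ce^{-H_d(m)/4}.
\end{equation}
Laplace's formula states that $L_l(t)=\E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^l$, where $\zeta$ is a coordinate of a uniform point of $S^{d-2}$. The variable $V=1-\zeta^2$ has law $\mathrm{Beta}(k,1/2)$ with $k=d/2-1$. For $|t|\le1/2$, Jensen's inequality gives $L_l(t)^2\le\E(1-3V/4)^l$. By the Cauchy--Schwarz inequality and \eqref{eq:nutail},
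\[
\sum_l\varphi_l^2\le C\sum_{l>m}\E(1-3V/4)^l\le C\,\E\big[V^{-1}e^{-3mV/4}\big].
\]
Take $j=\min(3m/4,d/4)$. The inequality $e^{-y}\le(j/(ey))^j$ bounds the last expectation by
\[
\Big(\frac{4j}{3em}\Big)^j\,\E V^{-j-1}=\Big(\frac{4j}{3em}\Big)^j\,\frac{\mathrm B(k-j-1,1/2)}{\mathrm B(k,1/2)},
\]
where $\mathrm B$ is the beta function. For $d\ge12$, we have $k-j-1\ge d/4-2\ge\max(1,k/5)$. Since $\mathrm B(y,1/2)\asymp y^{-1/2}$ for $y\ge1$, the ratio is bounded by an absolute constant.

If $m\le d/3$, the first factor is $e^{-3m/4}\le e^{-H_d(m)/4}$. If $m>d/3$, it is $(d/(3em))^{d/4}\le(1+m/d)^{-d/4}$. This proves \eqref{eq:phi}.

\medskip\noindent\underline{Step 3. Exact cancellation on the benchmarks.}
Let $\mathcal Y_l\subset L^2(\sigma)$ be the space of spherical harmonics of degree $l$. Let $Z_l^u\in\mathcal Y_l$ be its reproducing kernel, so that $\langle Y,Z_l^u\rangle=Y(u)$ for $Y\in\mathcal Y_l$. The function $Z_l^u(\omega)$ is a positive multiple of $L_l(u\cdot\omega)$.

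For a unit vector $u$, let $\nu^u$ be the image of the product of $\nu$ and the uniform law on the unit sphere of $u^\perp$ under the map
\[
(t,\omega')\mapsto tu+\sqrt{1-t^2}\,\omega'.
\]
The average of $Y\in\mathcal Y_l$ over $\{\omega:u\cdot\omega=t\}$ is $L_l(t)Y(u)$. Hence $\int Y\,\dd\nu^u=\varphi_lY(u)$.

Let $\Pi_l$ be the orthogonal projection of $\mathcal Y_l$ onto the span of $Z_l^{\theta_1},\dots,Z_l^{\theta_K}$. If $(Y_i)$ is an orthonormal basis of this span, then
\[
\int\|\Pi_lZ_l^u\|_2^2\,\dd\sigma(u)=\sum_i\int Y_i(u)^2\,\dd\sigma(u)\le K .
\]
We can therefore choose $u$ so that
\[
h=\sum_l\varphi_l\,\Pi_lZ_l^u
\]
converges in $L^2(\sigma)$ and satisfies $\|h\|_2^2\le K\sum_l\varphi_l^2$. By \eqref{eq:phi}, the bound on $K$ and the inequality $H_d\ge H_{12}$,
\begin{equation}\label{eq:h}
\|h\|_2\le Ce^{-H_d(m)/10}\le C(1+m/12)^{-6/5}\le\frac1{4\pi m},
\end{equation}
provided that $m_0$ is large enough.

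Define $\Lambda=\nu^u-h\sigma$. Property (i) holds because $\nu$ is even, $h$ contains only even degrees, and $\varphi_l=0$ for $l\le m$. For all $k$ and $l$, we have $\Pi_lZ_l^{\theta_k}=Z_l^{\theta_k}$, and hence
\[
\int Z_l^{\theta_k}h\,\dd\sigma=\varphi_l\langle Z_l^{\theta_k},\Pi_lZ_l^u\rangle=\varphi_lZ_l^{\theta_k}(u)=\int Z_l^{\theta_k}\,\dd\nu^u .
\]
Thus $\Lambda$ annihilates every polynomial in $\theta_k\cdot\omega$, and the Weierstrass theorem gives (ii). Property (iii) follows from \eqref{eq:nugap} and \eqref{eq:h}.

For (iv), we use that the linear marginals of a uniform point on a sphere of radius $\sqrt d$, in dimension $d$ or $d-1$, are sub-Gaussian with an absolute constant. The contribution of $|h|\sigma$ is then bounded by the Cauchy--Schwarz inequality and \eqref{eq:h}. For $\nu^u$ and $m\ge\sqrt d$, we have
\[
|\sqrt d\,\theta\cdot\omega|^a\le(m|t|)^a+|\sqrt d\,\theta\cdot\omega'|^a .
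\]
The integral of the exponential of the right side factorizes, and is bounded by \eqref{eq:nutail}.
\end{proof}

\noindent\emph{Proof of Theorem \ref{thm:lower}(1).}
Take $a=1/2$ and $m=\lceil C_0\log K\rceil$, where $C_0\ge e^{20}$ and $C_0\log2\ge m_0$. Since $\log K\le d$, concavity of the logarithm gives
\[
H_d(m)\ge\log K\cdot\log(1+C_0)\ge20\log K .
\]
So Lemma \ref{lem:hidden} applies. The positive and negative parts $\Lambda^\pm$ have the same mass $b\in(0,C]$. Set $\PP=\Lambda^+/b$ and $\QQ=\Lambda^-/b$. Their benchmark laws agree by (ii), and (iii) gives $\cW_1(\PP_u,\QQ_u)\ge1/(4\pi mb)$.\qed

\medskip\noindent\emph{Proof of Theorem \ref{thm:lower}(2).}
Let $\rho^\pm$ be the images of $\Lambda^\pm$ under $\omega\mapsto\sqrt d\,\omega$. They are symmetric. By (i), they have the same mass $b\le C$ and the same second-moment matrix $\Gamma$. By (iv), $\Gamma\preceq CI$. Choose $\lambda=c\alpha$, with $c>0$ depending only on $a$, so that $\lambda b\le\alpha$ and $\lambda\Gamma\preceq I$. Define
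\[
\rho^0=\alpha\,N\big(0,\alpha^{-1}(I-\lambda\Gamma)\big)+(1-\alpha-\lambda b)\,\delta_0,\qquad
\PP=\rho^0+\lambda\rho^+,\qquad\QQ=\rho^0+\lambda\rho^- .
\]
These are symmetric probability measures with identity covariance. By (iv), they lie in $\cM_d(a,B_0)$ for some $B_0=B_0(\alpha,a)$. By (i) and (ii), they have the same moments up to order $m$ and the same benchmark laws.

Under either law, the event $\{u\cdot X<0\}$ has probability at most $(\alpha+\lambda b)/2\le\alpha$, and the event $\{u\cdot X\le0\}$ has probability at least $1/2$. So zero is an $\alpha$-quantile. By symmetry, the ES of $u\cdot X$ equals $-\E|u\cdot X|/(2\alpha)$. Property (iii) now gives
\[
\ES_\alpha(\QQ_u)-\ES_\alpha(\PP_u)=\frac{\lambda\sqrt d}{2\alpha}\int|u\cdot\omega|\,\dd\Lambda\ge\frac{c\sqrt d}{8\pi m}.
\]
This completes the proof.\qed

\subsection{Proof of Proposition \ref{prop:tail}}\label{proof:tail}

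Assume that the $\theta_k$ are unit vectors. Let $\Phi$ be the standard normal distribution function, and set
\[
v=-\Phi^{-1}(2\alpha)>0,\qquad\gamma=\frac1\kappa\min\Big(\frac1{\sqrt2},\frac{v\sqrt{2\alpha}}2\Big).
\]
For a unit vector $\theta$, the set $\{u:|\theta\cdot u|>\gamma\}$ has $\sigma$-measure at most $2e^{-d\gamma^2/2}$. If $K<\frac12e^{d\gamma^2/2}$, there is therefore a unit vector $u$ with $|\theta_k\cdot u|\le\gamma$ for all $k$.

For $r\in\{1,\kappa\}$, let $\mu_r$ give mass $2\alpha/r^2$ to each of the points $\pm ru/\sqrt{2\alpha}$, and the remaining mass to the origin. Put
\[
\PP^{(r)}=\tfrac12N\big(0,2(I-uu^\top)\big)+\tfrac12\mu_r,\qquad\PP=\PP^{(1)},\qquad\QQ=\PP^{(\kappa)} .
\]
Both laws lie in $\cM_d(1,B)$, with $B$ depending only on $\alpha$ and $\kappa$. Under $\PP^{(r)}$, the only negative value of $u\cdot X$ is $-r/\sqrt{2\alpha}$, and it has probability $\alpha/r^2\le\alpha$. Hence its ES is $-1/(r\sqrt{2\alpha})$.

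Under $\mu_r$, every benchmark PnL lies in $[-v/2,v/2]$. On $(-\infty,-v]$, the distribution function of benchmark $k$ is therefore $\frac12\Phi(\cdot/s_k)$ under both laws, where $s_k^2=2(1-(\theta_k\cdot u)^2)\ge1$. Its value at $-v$ is at least $\frac12\Phi(-v)=\alpha$. So the quantiles agree at all levels $\beta\le\alpha$.\qed

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

\underline{Part (1), upper bound.}
Apply Theorem \ref{thm:upper} with $S=\R^d$, $R=\sqrt d$ and $\delta=1/2$. Fix benchmarks for which its conclusion holds. If their laws agree under $\PP$ and $\QQ$, then $\tau=0$ and $\eta\le24\sqrt{(d+1)/K}$. With $C\ge1$ the constant in \eqref{eq:stab}, take
\[
n=\Big\lceil\frac{2C\sqrt d}{\alpha\varepsilon}\Big\rceil,\qquad K=\big\lceil576(d+1)\,n^6e^{6CH_d(n)}\big\rceil .
\]
Then $\MW\le2C\sqrt d/n\le\alpha\varepsilon$, and \eqref{eq:ESW} bounds the ES error by $\varepsilon$. Since $n\ge\sqrt d$ and $\log(1+n)\le H_d(n)$, we have $\log K=O(H_d(n))$. By concavity, $H_d(n)=O(\alpha^{-1}H_d(\sqrt d/\varepsilon))$.

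\medskip\noindent\underline{Part (1), lower bound.}
Apply Theorem \ref{thm:lower}(2) with $m=\lfloor c_1\sqrt d/(2\varepsilon)\rfloor$. If $\varepsilon_0$ is small enough, then $m\ge\max(m_0,\sqrt d)$ and $m\ge c_1\sqrt d/(4\varepsilon)$. Any list of at most $\exp(H_d(m)/20)$ benchmarks then admits an ES error of at least $2\varepsilon$. By concavity, $H_d(m)\ge\min(1,c_1/4)\,H_d(\sqrt d/\varepsilon)$.

\medskip\noindent\underline{Part (2).}
The laws $\mu$ on $\R$ with $\int e^{|t|}\,\dd\mu\le B$ form a $\cW_1$-compact set. On this set, all moments are continuous, and together they determine the law. Consider the pairs of such laws that are at distance at least $\alpha\varepsilon$ and share their first $m$ moments. As $m$ grows, these pairs form decreasing compact sets with empty intersection. So the set is empty for some $m=m(\alpha,\varepsilon,B)$.

Powers of linear forms span the homogeneous polynomials of degree $m$. Choose $K=\binom{d+m-1}{m}\le d^m$ vectors such that the polynomials $(\theta_k\cdot x)^m$ form a basis. By differentiation, the polynomials $(\theta_k\cdot x)^j$ span the homogeneous polynomials of each degree $j\le m$. Equal benchmark laws therefore imply equal moments up to order $m$ in every direction. For $\PP,\QQ\in\cM_d(1,B)$, this gives $\MW\le\alpha\varepsilon$, and \eqref{eq:ESW} concludes.

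\medskip\noindent\underline{Part (3).}
For the lower bound, apply Proposition \ref{prop:tail} with $\kappa=2$. The ES error is $1/(2\sqrt{2\alpha})>1/2$, so it suffices to take $\varepsilon_0\le1/2$ and to enlarge $B_0$ if necessary.

For the upper bound, note that $\cW_1(\PP_\theta,\PP_{\theta'})\le|\theta-\theta'|$ for $\PP\in\cM_d$. So $\theta\mapsto\ES_\alpha(\PP_\theta)$ is $\alpha^{-1}$-Lipschitz. Take as benchmarks an $(\alpha\varepsilon/2)$-net of the sphere with at most $(1+4/(\alpha\varepsilon))^d$ points. The two laws have the same ES on the net, so their ES differ by at most $\varepsilon$ on the whole sphere.\qed

\end{document}
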